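# Bounded-Degree Subset TSP Without Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bounded-Degree Subset Traveling Salesman problem (BDSTSP), one seeks a cheap closed walk through a set of terminals that uses at most $b_v$ edges at each vertex $v$. Feasibility is NP-hard, so the known algorithms exceed the bounds by an additive constant. We ask whether the violation can be removed, and at what cost, if the instance has *room* $\rho$. This means that the natural LP remains feasible after all bounds are divided by $\rho$. Let $\mathrm{opt}_\rho$ be the value of the tightened LP. We allow bounds on edges as well as on vertices.

If an instance has room $\rho>36$, we prove that there exists a tour obeying every bound and costing at most $\frac{2\rho}{\rho-36}\mathrm{opt}_\rho$. Our main result recovers the Christofides-Serdyukov ratio. For a suitable $\rho=O(\varepsilon^{-3}\log^4(n/\varepsilon))$, a randomized polynomial-time algorithm takes any instance with room $\rho$ and finds a tour obeying every bound and costing at most $(3/2+\varepsilon)\mathrm{opt}_\rho$. Both results apply when edges and Steiner nodes may be used only once.

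## 1 Introduction

A driver who holds a permit for one passage over a weak bridge gains little from a route that crosses it three times. If the road network is stretched to its limit, a legal route may be hard to find. Suppose instead that the network could carry the same traffic many times over. Can a cheap legal route then be found?

Friggstad and Mousavi [5] introduced BDSTSP. The input is a graph $G=(V,E)$ with costs $c_e\ge0$, terminals $X\subseteq V$ with $|X|\ge2$, and even bounds $b_v$. A *tour* is a closed walk containing $X$. We also allow edge bounds $b_e\in\mathbb Z_{\ge0}\cup\{\infty\}$. A tour *obeys the bounds* if its degree at each $v$ is at most $b_v$ and it uses each edge $e$ at most $b_e$ times. Let $n=|V|+|E|$.

An $(\alpha,+d)$-approximation has cost ratio $\alpha$ and degrees at most $b_v+d$. The guarantees in [5] are $(5/3,+4)$, $(13/8,+6)$ and $(3/2,+8)$. Lee, Kwak and An [10] obtained $(14/9,+6)$, and $(3/2,+2)$ when $X=V$. None of these guarantees keeps a tour from revisiting a Steiner node with $b_v=2$, however lightly the LP uses that node. The conclusion of [5] notes that exact edge bounds are hard too, and asks whether most of them could be respected.

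For $\rho\ge1$, consider the natural relaxation with tightened bounds:

$$\begin{aligned}\text{minimize: }&\textstyle\sum_e c_ex_e&&(\mathrm{LP}_\rho)\\ \text{subject to: }&x(\delta(S))\ge2&&\forall S:\ \emptyset\ne S\cap X\ne X\\ &x(\delta(v))\le b_v/\rho&&\forall v\in V\\ &0\le x_e\le b_e/\rho&&\forall e\in E.\end{aligned}$$

The instance has *room* $\rho$ if this LP is feasible, and $\mathrm{opt}_\rho$ is its value. We ask which multiple of $\mathrm{opt}_\rho$ is attainable with **no violation at all**. We have not seen this question studied.

If all vertex bounds are large and there are no edge bounds, one can lower each bound by 8 and apply [5]. The difficulty lies in the small bounds, and sampling paths from the LP does not resolve it. In a grid, every left-right path meets every top-bottom path, however thinly the two flows are spread.

The closest earlier work concerns edge bounds. West and Wu [15] studied *connectors*, which are systems of edge-disjoint paths between terminals that form a connected graph on $X$. DeVos, McDonald and Pivotto [4] proved that a $(6m+6)$-edge-connected terminal set has $m$ edge-disjoint connectors. Two disjoint connectors contain a tour with no repeated edge. These results address neither costs nor vertex bounds.

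### 1.1 Our Results and Techniques

As a warm up, we show that constant room suffices for ratio $2+\varepsilon$. This is an existence result. Its proof is topological and gives no efficient algorithm.

▶ **Theorem 1.** *Let $m\ge1$ be an integer. If an instance has room $\rho>36m$, then there exist $m$ tours whose multiset union obeys all bounds, each of cost at most $\frac{2\rho}{\rho-36m}\,\mathrm{opt}_\rho$.*

Our main result is algorithmic and improves the ratio, but needs more room.

▶ **Theorem 2.** *There is a constant $C$ such that the following holds for $\varepsilon\in(0,1)$ and $\rho=\lceil C\varepsilon^{-3}\log^4(n/\varepsilon)\rceil$. Given an instance with room $\rho$, one can find a tour that obeys all bounds and costs at most $(3/2+\varepsilon)\,\mathrm{opt}_\rho$. The expected running time is polynomial in the input size and $1/\varepsilon$.*

The benchmark is $\mathrm{opt}_\rho$, which can exceed the cost of the best single tour. It is at most the average cost of any $\rho$ tours that jointly obey the bounds. Taking $b_e=1$, $b_v=2d_G(v)$ and $x_e=2/k$ gives the following special case.

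▶ **Corollary 3.** *Suppose every cut separating $X$ has at least $k$ edges. If $k>72$, some tour with no repeated edge costs at most $4c(E)/(k-72)$. If $k\ge C'\varepsilon^{-3}\log^4(n/\varepsilon)$ for a suitable constant $C'$, such a tour of cost at most $(3+\varepsilon)c(E)/k$ can be found in expected polynomial time.*

For comparison, the two cheapest connectors from [4] give about $12c(E)/k$.

Some room is necessary. Take a 3-connected cubic graph whose vertices are terminals with bound 4, and subdivide each edge by a Steiner node with bound 2. Setting $x_e=2/3$ shows room $3/2$, but a tour obeying the bounds exists only if the cubic graph is Hamiltonian. This fails for the Petersen graph and is NP-hard to decide [6].

Our starting point is a set of LP prices under which the fractional solution is a mixture of minimum spanning trees of paths. Each path climbs away from the terminals until its midpoint and then descends. Connectivity depends only on the two edges at the midpoint, which we call an *arch*. The rest of the path may be rerouted downward arbitrarily. This geometry is related to Mehlhorn's Voronoi construction [13] and to the geodesic structure of minimum-cost multiflows [9].

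For Theorem 1, we choose disjointly routable arches with the Aharoni-Berger theorem [1]. For Theorem 2, we fix the arches of one tree but leave their routes undecided. A single bounded-degree $Y$-join computation then chooses the routes and corrects parity together. As in Wolsey's analysis [16], the correction is paid for by half of the LP solution. The main work is to show that the fixed arches obstruct little of that half.

## 2 Preliminaries

A *$Y$-join* is an edge multiset whose odd-degree vertices are exactly $Y$. We use three known results.

▶ **Theorem 4** ([5, Theorem 8]). *If $b_v$ is odd exactly for $v\in Y$, then the system $g\ge0$, $g(\delta(v))\le b_v$ for all $v$, and $g(\delta(S))\ge1$ whenever $|S\cap Y|$ is odd, is integral. A minimum-cost $Y$-join within these bounds can be found in polynomial time, and it costs no more than any solution of the system.*

▶ **Theorem 5** (Aharoni and Berger [1]). *Let a matroid with rank function $r$ and a simplicial complex $\mathcal C$ have the same ground set $\mathcal A$. Suppose that for every $S\subseteq\mathcal A$ with $k=r(\mathcal A)-r(\mathcal A\setminus S)\ge1$, the induced complex $\mathcal C[S]$ is topologically $(k-2)$-connected. Then some base is a face of $\mathcal C$.*

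Here $(-1)$-connected means nonempty.

▶ **Theorem 6** (Karger and Stein [8]). *If every cut of a weighted graph on at most $N$ vertices has weight at least 1, then for each integer $j\ge1$ at most $N^{2j}$ cuts have weight at most $j$.*

**Unit bounds.** We work in a graph $G^\circ$ with an independent terminal set $T$, including two special terminals $s,s'$. A *clean tour* is an edge multiset that has degree at most 2 at every Steiner node and becomes a tour when $s$ and $s'$ are identified.

A *$T$-path* joins two distinct terminals and has no terminal in its interior. We regard the $T$-paths as the edges of a multigraph on $T$, with spanning tree polytope $\mathcal T$. Consider the LP

$$\begin{aligned}\text{minimize: }&c(z)=\textstyle\sum_P c(P)z_P&&\text{(Path-LP)}\\ \text{subject to: }&z\in\mathcal T\\ &\textstyle\sum_{P\ni v}z_P\le\eta\quad\forall v\notin T&&(1)\\ &\deg_z(s)=\deg_z(s')=1,\quad \deg_z(t)=2\quad\forall t\in T\setminus\{s,s'\}.&&(2)\end{aligned}$$

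The left side of (1) is the *load* of $v$. For nonempty $U\subseteq T\setminus\{s,s'\}$, the paths with both ends in $U$ have weight at most $|U|-1$. So (2) gives

$$z(\delta(U))\ge2.\tag{3}$$

The next lemma is a routine reduction, proved in Appendix A.

▶ **Lemma 7.** *Given an instance with room $\rho$ and any $\gamma>0$, one can construct $G^\circ$, of size $(n\rho)^{O(1)}$ and with positive costs, such that:*

1. *(Path-LP) with $\eta=2/\rho$ has a solution $z^\circ$ of cost at most $\mathrm{opt}_\rho+\gamma$.*
2. *Clean tours that share no Steiner node yield tours of $G$, of no greater cost, that jointly obey all bounds.*

## 3 Spanning Trees That Survive Rerouting

Let $z$ be optimal for (Path-LP), with or without (2). The LP has a compact form, using one flow per terminal pair and a compact description of the spanning tree polytope [12]. Thus we can compute $z$ with polynomial support, together with optimal multipliers $\pi_v\ge0$ for (1) and $\mu_t$ for (2). If (2) is absent, put $\mu=0$. Adding a constant to all $\mu_t$ affects all spanning trees equally, so assume $\mu\ge0$.

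Define the *length* $\ell$ of an edge as its cost, plus $\pi_v/2$ for each Steiner end $v$, plus $\mu_t$ for a terminal end $t$. Lengths are positive. By LP duality, $z$ is a convex combination of minimum-length spanning trees of $T$-paths.

Subdivide edges so that the $\ell$-midpoint of each path in the support of $z$ is a vertex not adjacent to any terminal. Call these vertices *midpoints*. New vertices satisfy (1), because every edge has a Steiner end. Let $N$ be the resulting number of vertices.

Let the *height* $h(v)$ be the $\ell$-distance from $v$ to $T$. An *arc* is an edge $uv$, directed from $u$ to $v$, with $h(u)=h(v)+\ell_{uv}$. The arcs form an acyclic digraph in which the terminals are sinks.

The *$\tau$-clusters* are the components of the multigraph on $T$ formed by the $T$-paths of length less than $2\tau$. If $h(p)<\tau$, any two terminals reachable from $p$ by arcs are joined by a $T$-path of length at most $2h(p)$. So they all lie in one $\tau$-cluster, denoted $[p]_\tau$.

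An *arch* $e=(p,v,p')$ consists of a midpoint $v$ and arcs $vp,vp'$ with $[p]_{h(v)}\ne[p']_{h(v)}$. The order of the two arcs is fixed arbitrarily. We call $v$ the *apex*, $p$ and $p'$ the *feet*, and $h(v)$ the height of $e$. A *realization* of $e$ adds two *legs*, which are directed paths from the feet to $T$. The legs are disjoint because they lead to different clusters. Hence a realization is a $T$-path of length $2h(v)$.

Let $\Gamma$ be the multigraph whose nodes are the pairs $(\tau,K)$, where $\tau$ is an arch height and $K$ is a $\tau$-cluster. Each arch of height $\tau$ is an edge of $\Gamma$ joining the $\tau$-clusters of its feet. A *base* is a maximal forest of $\Gamma$.

▶ **Lemma 8.**

1. *Each path in the support of $z$ realizes an arch.*
2. *Any choice of realizations for the arches of a base is a minimum-length spanning tree on $T$.*
3. *Let $y_e$ be the $z$-weight of the realizations of $e$. Then $y$ is a convex combination of bases.*

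**Proof.** Let $P$ be a support path with ends $t,t'$ and length $2\tau$. Since $P$ belongs to a minimum spanning tree, $t$ and $t'$ lie in different $\tau$-clusters. Let $u$ be at distance $d\le\tau$ from $t$ along $P$. If $h(u)<d$, a terminal nearest to $u$ is joined to both $t$ and $t'$ by walks through Steiner nodes of length less than $2\tau$, a contradiction. Thus $h(u)=d$. By symmetry, both halves of $P$ are directed away from its midpoint, proving property 1.

By Kruskal's algorithm, a set of $T$-paths is a minimum spanning tree exactly when, for each $\tau$, its paths of length $2\tau$ form a maximal forest on the $\tau$-clusters among all $T$-paths of that length. By property 1, such a forest can be made from realizations of arches. So a family of realizations is a minimum spanning tree exactly when its arches form a base. Properties 2 and 3 follow. ◀

## 4 Constant Room (Warm Up)

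In this section, paths are *disjoint* if they share no Steiner node. A set of arches is *routable* if it has pairwise disjoint realizations.

▶ **Lemma 9.** *Every set $S$ of arches has a routable subset of size at least $y(S)/(3\eta)$.*

**Proof.** Scan $S$ by nondecreasing height, keeping an arch whenever the kept set remains routable. Let $I$ be the result, $Z$ its apexes and $F$ its $2|I|$ feet. Delete $Z$ from the digraph of arcs. The sets of Steiner nodes that have disjoint directed paths to $T$ are the independent sets of a gammoid, and $F$ is independent.

We claim that every arch of $S$ has its apex in $Z$, or has a foot in $Z$ or in the closure of $F$. This is clear for kept arches. Suppose it fails for a rejected arch $e=(p,v,p')$ of height $\tau$. Let $F_0$ be the feet of the arches kept before $e$. Both $F_0+p$ and $F_0+p'$ are independent.

All these vertices have height less than $\tau$. Directed paths from them therefore avoid $v$, and paths leading to different $\tau$-clusters are disjoint. Use the linkage of $F_0+p$ for the vertices leading to $[p]_\tau$, and the linkage of $F_0+p'$ for the others. This shows that $e$ would have been kept, a contradiction.

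The closure of $F$ has rank $2|I|$. By Menger's theorem, $2|I|$ Steiner nodes separate it from $T$ once $Z$ is deleted. Together with $Z$, they meet every realization of every arch in $S$. Now (1) gives $y(S)\le3\eta|I|$. ◀

The next proof uses the rerouting idea of Pym's linkage theorem [14].

▶ **Lemma 10.** *Let $A\subseteq I$ and $e\notin I$. If $I$ and $A+e$ are routable, then $I+e$ can be made routable by deleting at most three arches of $I\setminus A$.*

**Proof.** Represent a realization of $(p,v,p')$ by two disjoint directed paths, one starting with the arc $vp$ and one starting at $p'$. Let $\mathcal Q$ represent a routing of $I$. If a path of $\mathcal Q$ contains the apex of $e$, shorten it to the part strictly after that apex. Call the resulting family $\mathcal Q'$. Choose a routing $\mathcal P$ of $A+e$ with the fewest arcs outside $\mathcal Q'$.

Suppose $Q\in\mathcal Q'$ meets $\mathcal P$. Let $w$ be its last Steiner node on $\mathcal P$, say on $P$. If $P$ and $Q$ leave $w$ by different arcs, then $w$ is not an apex of $A+e$, and the arc of $P$ lies outside $\mathcal Q'$. Continuing $P$ along $Q$ would then improve $\mathcal P$. So they leave by the same arc, which ends at a terminal by the choice of $w$.

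Thus each path of $\mathcal Q'$ that meets $\mathcal P$ shares its last arc with a path of $\mathcal P$. There are at most $2|A|+2$ such paths. So at most $2|A|+3$ paths of $\mathcal Q$ were shortened or meet $\mathcal P$, and these include all $2|A|$ paths belonging to $A$. Delete the arches that own the other at most three. The remaining arches of $I\setminus A$ keep their paths, which are disjoint from $\mathcal P$. ◀

▶ **Lemma 11.** *Let $A$ be routable and $S\cap A=\emptyset$. Let $\mathcal C(A,S)$ be the complex of all $F\subseteq S$ with $A\cup F$ routable. If it has a face of size $3k-2$, where $k\ge1$, then it is $(k-2)$-connected.*

**Proof.** We use the standard deletion-link induction on $k$ and $|S|$. The case $k=1$ is immediate. Let $F$ be the given face. If there is no vertex outside $F$, the complex is a simplex.

Otherwise take such a vertex $e$. The deletion $\mathcal C(A,S-e)$ contains $F$, so it is $(k-2)$-connected. By Lemma 10, the link $\mathcal C(A+e,S-e)$ has a face of size $3k-5$, so it is $(k-3)$-connected. The complex is the union of the deletion and a cone, and they intersect in the link. The gluing lemma [3] now shows that it is $(k-2)$-connected. ◀

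**Proof of Theorem 1.** Apply Section 3 with $\eta=1/(18m)$ and without (2). The LP is feasible since $2/\rho<\eta$.

Let $r$ be the rank function of the union of $2m$ copies of the graphic matroid of $\Gamma$, on the set $\mathcal A$ of arches. We have $2my_e\le2m\eta\le1$. The matroid union formula therefore gives $r(S)\ge2m\,y(S)$ for all $S$, with equality for $S=\mathcal A$. Hence
$$k=r(\mathcal A)-r(\mathcal A\setminus S)\le2m\,y(S).$$
By Lemma 9, $S$ has a routable subset of size at least $6m\,y(S)\ge3k$. Lemma 11 and Theorem 5 give $2m$ disjoint bases of $\Gamma$ with a routable union. By Lemma 8, we obtain $2m$ disjoint spanning trees of $T$-paths, each of the minimum length $L$.

Complementary slackness gives $L=c(z)+\eta\sum_v\pi_v\ge\eta\sum_v\pi_v$. Comparing with $z^\circ$,
$$L\le c(z^\circ)+\frac2\rho\sum_v\pi_v\le c(z^\circ)+\frac{36m}\rho L .$$

Pair up the trees. Following Jaeger [7], correct the parity of the first tree in each pair by a join inside the second. This gives $m$ disjoint clean tours, each of cost at most $2L\le\frac{2\rho}{\rho-36m}(\mathrm{opt}_\rho+\gamma)$. There are only finitely many clean tours, and $\gamma$ affects only the costs in $G^\circ$, so we may let $\gamma\to0$. ◀

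## 5 Polylogarithmic Room

We prove Theorem 2 with ratio $3/2+O(\varepsilon)$ for $\varepsilon\le1/10$; rescaling $\varepsilon$ gives the statement. If $\mathrm{opt}_\rho=0$, delete the edges of positive cost and run the algorithm with unit costs on the rest. So assume $\mathrm{opt}_\rho>0$, and take $\gamma=\varepsilon\,\mathrm{opt}_\rho$.

Apply Section 3 with $\eta=2/\rho$ and with (2). Put
$$\lambda=\lceil\ln(N/\eta)\rceil,\qquad\theta=\frac1{60\lambda},\qquad\beta=\frac\varepsilon{12\lambda},\qquad R=\frac{12\eta\lambda}\theta=720\eta\lambda^2 .$$
Since $\lambda=O(\log(n\rho))$, a large enough $C$ ensures
$$R\le\frac{\varepsilon^3}{480\lambda^2}.\tag4$$

**Spreading the fractional solution.** We first replace $z$ by an equally cheap solution whose legs are random walks.

Let $x_a$ be the $z$-weight of the paths using arc $a$. Consider the convex combinations $y$ of bases that satisfy two conditions. They have the same total weight at each apex as the vector of Lemma 8, and
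$$t_a:=x_a-\sum_{e\ni a}y_e\ge0\quad\text{for every arc }a .$$
Among them, choose $y$ to minimize $\sum_{a:x_a>0}t_a^2/x_a$. This is a convex quadratic program of polynomial size.

For a Steiner node $v$, let $t_v$ be the sum of $t_a$ over the arcs leaving $v$. It equals the $x$-weight of the arcs entering $v$, so $t_v\le\eta$. If $t_v>0$, the *walk* leaves $v$ along $a$ with probability $\kappa_a=t_a/t_v$. It stops at a terminal.

For $y_e>0$, let $P_e$ be the realization of $e$ whose legs are independent walks. Redefine $z$ by giving each path $P$ the weight $\sum_ey_e\Pr[P_e=P]$. By induction on decreasing height, each arc $a$ still carries weight $x_a$. So the cost, the loads and the terminal degrees are unchanged. Lemma 8(2) gives $z\in\mathcal T$. In particular, **the new $z$ still satisfies (3)**.

▶ **Lemma 12.** *If $y_e>0$ and the apex $v$ of $e$ has $t_v>0$, then some arc $a$ of $e$ has $\kappa_a\ge x_a/(2\eta)$.*

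**Proof.** Among the arcs leaving $v$ with positive $x$-weight, let $a^*$ maximize $t_{a^*}/x_{a^*}$. Their total $x$-weight is at most $2\eta$, so this ratio is at least $t_v/(2\eta)$. If $a^*$ belongs to $e$, we are done.

Otherwise, take a base $F\ni e$ in a convex decomposition of $y$. The cluster to which $a^*$ leads is either an end of $e$ in $\Gamma$ or is joined to both ends by arches. So it is connected in $F-e$ to one end of $e$, say the end belonging to arc $a$. Replacing $a$ by $a^*$ turns $e$ into an arch $e'$ for which $F-e+e'$ is a base.

We may therefore shift a little weight from $e$ to $e'$, raising $t_a$ and lowering $t_{a^*}$ equally. Optimality of $y$ gives $t_a/x_a\ge t_{a^*}/x_{a^*}\ge t_v/(2\eta)$. ◀

From now on we discard the arches with $y_e=0$. This does not change the components of $\Gamma$.

Let $\varphi_e(w)=\Pr[w\in P_e]$. The *heavy set* $H(e)$ consists of the Steiner nodes with $\varphi_e(w)>\theta$. It contains the apex and feet of $e$, and it may be very large. By (1),
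$$y(\{e:w\in H(e)\})\le\eta/\theta\le R\quad\text{for every }w.\tag5$$
The *exposure* of a path $P$ is $y(\{e:P\text{ meets }H(e)\})$.

▶ **Lemma 13.**

1. *For each $e$, the paths meeting $H(e)$ have $z$-weight at most $R$.*
2. *The walk from any Steiner node $u$ with $t_u>0$ has expected exposure at most $R$.*
3. *The paths of exposure greater than $13R\lambda$ have total $z$-weight at most $\varepsilon$.*

**Proof.** Let $\varphi_u(w)$ be the probability that the walk from $u$ visits $w$. For $0<\sigma<1$, put $H=H(u,\sigma)=\{w\notin T:\varphi_u(w)>\sigma\}$. Every $w\in H$ has $t_w>0$. Let $q_w$ be the probability that the walk from $w$ visits no further vertex of $H$. Then $\varphi_u(w)q_w$ is the probability that $w$ is the last vertex of $H$ on the walk from $u$. Hence $\sum_{w\in H}q_w\le1/\sigma$.

The legs whose last vertex in $H$ is $w$ have total weight $t_wq_w\le\eta q_w$. The other paths meeting $H$ have an apex $w\in H$ and two legs that avoid $H$. Charge each of them to the arc supplied by Lemma 12. Their weight at $w$ is at most
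$$\sum_{a\text{ leaving }w}2\eta\,\kappa_a\Pr[\text{the walk from the head of }a\text{ avoids }H]=2\eta q_w.$$
Summing over $w$ gives
$$z(\{P:P\text{ meets }H(u,\sigma)\})\le3\eta/\sigma.\tag6$$

*Property 1.* For $e=(p,v,p')$, we have $H(e)=\{v\}\cup H(p,\theta)\cup H(p',\theta)$, because no vertex is reachable from both feet. So the weight is at most $\eta+6\eta/\theta\le R$.

*Property 2.* Let $\psi(P)=\max_{w\in P\setminus T}\varphi_u(w)$. The total weight of $z$ is less than $N$, so (6) gives
$$\sum_Pz_P\psi(P)\le\int_0^1\min\{N,3\eta/\sigma\}\,d\sigma\le4\eta\lambda.$$
Fix an arch $e$ and a foot $p$, and define $q$ with respect to $H(p,\theta)$. The walk from $u$ meets this set with probability
$$\sum_{w\in H(p,\theta)}\varphi_u(w)q_w\le\frac1\theta\sum_{w\in H(p,\theta)}\varphi_p(w)q_w\varphi_u(w)\le\frac1\theta\,\mathbb E\,\psi(P_e).$$
It meets the apex of $e$ with probability at most $\mathbb E\,\psi(P_e)$. Multiplying by $y_e$ and summing bounds the expected exposure by $(1+2/\theta)\,4\eta\lambda\le R$.

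*Property 3.* Cut a leg into consecutive pieces. A piece is completed as soon as its exposure exceeds $2R$, and the next piece starts at the next vertex. By (5), each piece has exposure at most $3R$. By property 2 and Markov's inequality, each piece is completed with probability at most $1/2$, given the past.

So a leg has exposure above $6R\lambda$ with probability at most $2^{-2\lambda}\le\eta/N$. The apex adds at most $R$. The paths in question therefore have weight at most $2\eta\le\varepsilon$. ◀

**Choosing the arches.** Put $M(e,f)=\Pr[P_e\text{ meets }H(f)]$ and $\bar c_e=\mathbb E\,c(P_e)$. These numbers can be computed by dynamic programming. Lemma 13 and (5) give
$$\sum_fy_fM(e,f)\le3R,\qquad\sum_fy_fM(f,e)\le R.\tag7$$
Say that $e$ and $f$ *clash* if $M(e,f)>\beta$ or $M(f,e)>\beta$. By (7), the arches clashing with a given arch have $y$-weight at most $4R/\beta$.

For $\xi>0$, let $\Phi(\xi)$ be the least $d\ge0$ with $y(\{e:\bar c_e>d\})\le\xi$. This function is nonincreasing, and $\int_0^\infty\Phi=\sum_ey_e\bar c_e=c(z)$.

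> **Algorithm 1.** Finding a tour with no violation.
>
> (a) Compute the arches, the vector $y$ and the heavy sets as above. Set $B=\emptyset$.
>
> (b) For $k=|T|-1,\dots,1$, call $e\notin B$ a *candidate* if $B+e$ is a forest of $\Gamma$, $e$ clashes with no member of $B$, and $\bar c_e\le\Phi((1-2\varepsilon)k)$. If the candidates have $y$-weight less than $\varepsilon k$, abort. Otherwise add one to $B$, chosen with probability proportional to $y_e$.
>
> (c) Compute a minimum-cost bounded-degree $Y$-join in the graph $G_B$ defined below, and output the corresponding tour.

**Analysis.** For a path weighting and $U\subseteq T$, the cut $\delta(U)$ consists of the paths with exactly one end in $U$.

▶ **Lemma 14.** *With probability at least $1/2$, step (b) produces a base $B$ with the following properties.*

1. *For every Steiner node $v$, $\sum_{e\in B:\,v\notin H(e)}\varphi_e(v)\le1/5$.*
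2. *For every $e\in B$, $\sum_{f\in B-e}M(e,f)\le\varepsilon$.*
3. *Let $z'$ be the restriction of $z$ to the paths avoiding $\bigcup_{e\in B}H(e)$. Then $z'(\delta(U))\ge2-3\varepsilon$ for every nonempty $U\subseteq T\setminus\{s,s'\}$.*
4. *$\sum_{e\in B}\bar c_e\le c(z)/(1-2\varepsilon)$.*

**Proof.** Let $B$ be the final set, whether or not the run aborts. Given the past, round $k$ picks $e$ with probability at most $y_e/(\varepsilon k)$. Also $\sum_k1/k\le2\lambda$.

Fix a function $g$ from the arches to $[0,D]$. Since $\exp(u)\le1+2u$ on $[0,1]$, conditioning round by round gives
$$\mathbb E\exp\Big(\sum_{e\in B}g(e)/D\Big)\le\exp\Big(\frac{4\lambda}{\varepsilon D}\sum_ey_eg(e)\Big).$$
So for any $j\ge1$, except with probability $N^{-6j}$,
$$\sum_{e\in B}g(e)\le\frac{4\lambda}\varepsilon\sum_ey_eg(e)+6\lambda jD.\tag8$$
We apply (8) in four ways, using (4) for the final bounds.

(i) For a Steiner node $v$, let $g(e)=\varphi_e(v)$ if $v\notin H(e)$, and $0$ otherwise. With $D=\theta$ and $j=1$, the bound is $4\lambda\eta/\varepsilon+1/10\le1/5$.

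(ii) For an arch $e$, let $g(f)=M(e,f)$ if $f$ does not clash with $e$, and $0$ otherwise. With $D=\beta$ and $j=1$, the bound is $12\lambda R/\varepsilon+\varepsilon/2\le\varepsilon$.

(iii) For a set $U$, let $g(e)$ be the $z$-weight of the paths in $\delta(U)$ that meet $H(e)$ and have exposure at most $13R\lambda$. Then $\sum_ey_eg(e)\le13R\lambda\,z(\delta(U))$. With $D=R$ and $j=z(\delta(U))$, the bound is $(52R\lambda^2/\varepsilon+6\lambda R)j\le\varepsilon j$.

(iv) For a cut $K$ of a component of $\Gamma$, let $g(e)$ be the $y$-weight of the arches in $K$ that clash with $e$. Take $D=4R/\beta$ and $j=y(K)\ge1$. Clashing is symmetric, so $\sum_ey_eg(e)\le Dj$. The bound is at most $(10\lambda/\varepsilon)Dj\le\varepsilon j$.

There are at most $N^3$ arches. The graph $\Gamma$ has fewer than $N$ nontrivial components, each with at most $N$ nodes. By Theorem 6, the failure probabilities over the cuts of one component sum to at most $\sum_{j\ge1}N^{2j+2-6j}\le2N^{-2}$. By (3), the same holds for (iii). In total the failure probability is $O(1/N)$, which is less than $1/2$ for large $C$, since $N\ge\rho$.

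Assume all these bounds hold. In round $k$, the arches joining different components of the current forest have $y$-weight at least $k$, since every base contains at least $k$ of them. Summing (iv) over the cuts around these components shows that at most an $\varepsilon$-fraction of this weight clashes with $B$. The cost condition excludes weight at most $(1-2\varepsilon)k$. So the candidates have weight at least $\varepsilon k$, and the run does not abort.

Properties 1 and 2 follow from (i) and (ii). By (iii) and Lemma 13(3),
$$z'(\delta(U))\ge(1-\varepsilon)z(\delta(U))-\varepsilon\ge2-3\varepsilon.$$
Finally, $\sum_{k\ge1}\Phi((1-2\varepsilon)k)\le c(z)/(1-2\varepsilon)$ because $\Phi$ is nonincreasing. ◀

**Routing and correcting parity together.** Build $G_B$ as follows. Identify $s$ with $s'$, and replace every Steiner node $v$ by two nodes $v^1,v^2$. For a terminal $t$, write $t^1=t$.

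- If $v$ is the apex of $(p,v,p')\in B$, add the edges $v^1p^1$ and $v^2p'^1$.
- For any other Steiner node $v$, add a *link* $v^1v^2$ of cost zero. Also add $v^1w^1$ and $v^2w^1$ for each arc $vw$ whose head is not an apex of $B$.

Each non-link edge has the cost of its arc. Let $Y$ consist of all nodes $v^1,v^2$ for Steiner nodes $v$, each with bound 1. Give the terminals the even bound $2N$.

A $Y$-join within these bounds projects to a clean tour of the same cost. Indeed, every Steiner node gets degree 0 or 2, and it has at most one entering arc, since entering arcs attach to $v^1$. So every used Steiner node has a leaving arc and is connected downward to a terminal. The projection contains every arch of $B$, and hence a realization of each. It is connected by Lemma 8(2), and all its degrees are even.

▶ **Lemma 15.** *If $B$ satisfies Lemma 14, then $G_B$ has a $Y$-join within the bounds of cost at most $(3/2+O(\varepsilon))\,c(z)$.*

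**Proof.** For $e\in B$, let $Q_e$ be $P_e$ conditioned on avoiding $H(f)$ for all $f\in B-e$. This event has probability at least $1-\varepsilon$. Let $\omega=z'/(2-3\varepsilon)$, so that $\omega(\delta(U))\ge1$ for all terminal cuts after identifying $s$ and $s'$. Define
$$\mathrm{ld}(v)=\sum_{e\in B}\Pr[v\in Q_e]+\sum_{P\ni v}\omega_P.$$
Call a Steiner node *light* if it lies in no $H(e)$ with $e\in B$. A light node has $\mathrm{ld}(v)\le\frac1{5(1-\varepsilon)}+\eta\le\frac12$. A node of $H(e)$ can be used only by $Q_e$, so it has $\mathrm{ld}(v)\le1$.

Lift a realization of $(p,v,p')$ to $G_B$ using $v^1p^1$, $v^2p'^1$, and $u^2w^1$ for each leg arc $uw$. On non-link edges, let $g$ be the sum of the expected lifts of the $Q_e$ and the $\omega$-weighted lifts. On the link of $v$, put $g=1-\mathrm{ld}(v)$.

Every node of $Y$ has $g$-degree 1, and so the terminal bounds hold too. The cost of $g$ is at most
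$$\frac{c(z)}{(1-\varepsilon)(1-2\varepsilon)}+\frac{c(z)}{2-3\varepsilon}=\Big(\frac32+O(\varepsilon)\Big)c(z).$$
By Theorem 4, it remains to check the odd cuts.

Suppose $|S\cap Y|$ is odd and $g(\delta(S))<1$. Let $K$ be the set of Steiner nodes whose link crosses $S$. Then $K$ contains at most one light node, which we call $v_0$ if it exists. It contains no node of two heavy sets, since the link of such a node has value 1. So the sets $K_e=K\cap H(e)$, for $e\in B$, partition the rest of $K$.

For a path $P$, let $n(P)$ be the number of edges of its lift that cross $S$. Let $o(P)=1$ if $v_0$ exists and lies on $P$, and $o(P)=0$ otherwise. Adding the pairs $v^1v^2$ for its Steiner nodes turns the lift of $P$ into a path between the ends of $P$.

*Case 1: $S$ separates two terminals.* Every $\omega$-path with its ends on different sides has $n(P)+o(P)\ge1$. These paths have weight at least 1. If $v_0$ exists, its link has value at least $1/2\ge\sum_P\omega_Po(P)$. Hence $g(\delta(S))\ge1$, a contradiction.

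*Case 2: all terminals are on one side.* For every $\omega$-path, $n(P)+o(P)$ is even, so $n(P)\ge o(P)$.

For $e\in B$, let $\iota_e=1$ if $S$ separates the two copies of its apex, and $\iota_e=0$ otherwise. Let $d_e=n(Q_e)+|K_e\setminus Q_e|$. Since $n(Q_e)+|K_e\cap Q_e|+o(Q_e)+\iota_e$ is even,
$$d_e+o(Q_e)\equiv|K_e|+\iota_e\pmod2.\tag9$$
The right side does not depend on the outcome of $Q_e$. Moreover,
$$g(\delta(S))=\sum_{e\in B}\mathbb E\,d_e+\sum_P\omega_Pn(P)+\big(1-\mathrm{ld}(v_0)\big),$$
where the last term is present only if $v_0$ exists.

If $v_0$ does not exist, then $\sum_e(|K_e|+\iota_e)\equiv|S\cap Y|$ is odd. By (9), some $d_e$ is always at least 1, a contradiction.

If $v_0$ exists, then
$$g(\delta(S))=1+\sum_{e\in B}\mathbb E\,[d_e-o(Q_e)]+\sum_P\omega_P\,(n(P)-o(P)).$$
When the right side of (9) is even, $d_e\ge o(Q_e)$. When it is odd, $d_e\ge1-o(Q_e)$, so $\mathbb E[d_e-o(Q_e)]\ge1-2\,\mathrm{ld}(v_0)\ge0$. Thus $g(\delta(S))\ge1$, again a contradiction. ◀

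**Proof of Theorem 2.** By Lemmas 14 and 15, with probability at least $1/2$ Algorithm 1 finds a clean tour of cost at most $(3/2+O(\varepsilon))c(z)$. Success can be checked, so we repeat until it occurs. Since $c(z)\le(1+\varepsilon)\mathrm{opt}_\rho$, Lemma 7 gives the required tour of $G$. ◀

## 6 Conclusion

Relative to the tightened LP, all bounds can be met exactly at ratio $2+\varepsilon$ with constant room, and at ratio $3/2+\varepsilon$ with polylogarithmic room. Only the second result comes with an efficient algorithm.

We do not know whether room depending only on $\varepsilon$ suffices for ratio $3/2+\varepsilon$, or whether Theorem 1 can be made algorithmic. No amount of room gives a ratio below the integrality gap of the Held-Karp relaxation, because $(\mathrm{LP}_\rho)$ becomes that relaxation when $X=V$ and the bounds are large.

## A Proof of Lemma 7

We may assume that $\rho$ is rational, since Theorem 1 for other values follows by a limit. Let $x$ be a rational optimal solution of $(\mathrm{LP}_\rho)$ with $x\le2$. We can cap $b_e$ at $\lceil2\rho\rceil$ and $b_v$ at $2\lceil\rho n\rceil$ without affecting $x$. Delete the edges and vertices with bound zero.

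**Construction.** Create $b_v/2$ copies of each vertex $v$ and $b_e$ copies of each edge $e$. All copies are Steiner nodes. Join each copy of $e$ to every copy of both its ends, at cost $c_e/2$. For each $t\in X$, add a terminal $t^\circ$ joined at cost zero to all copies of $t$. Replace one such terminal by twins $s,s'$ with the same neighbors. Finally, raise every edge cost by $\gamma/|V(G^\circ)|^2$.

**Property 2.** Map all copies of $v$, and $v^\circ$ if it exists, to $v$. A visit to a copy of $e$ either traverses $e$ or returns to the same end, in which case we omit it. The clean tours visit each copy at most once in total. So together they use $e$ at most $b_e$ times and have degree at most $b_v$ at $v$. Costs do not increase.

**Property 1.** Consider the graph before the twins are created. For each end $v$ of $e$, spread weight $x_e$ evenly over the edges between the copies of $e$ and the copies of $v$. Spread weight 2 evenly over the edges at each $t^\circ$.

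A flow of value 2 between two terminals of $G$ lifts by even spreading, so all terminal cuts have weight at least 2. A copy of $e$ has degree $2x_e/b_e\le2/\rho$. A copy of $v$ has degree at most $2x(\delta(v))/(b_v/2)\le4/\rho$, where we use $x(\delta(v))\ge2$ for $v\in X$.

Scale the weights to even integers. By Mader's theorem [11], all Steiner nodes of this Eulerian multigraph can be split off completely without reducing the connectivity between terminals. Scaling back gives weighted walks between terminals, in which every terminal has degree 2 and every terminal cut has weight at least 2. In particular, no walk has equal ends. Shortcut the walks to paths. Every load is now at most $2/\rho$.

The paths have total weight $|X|$. Those with both ends in a nonempty proper subset $U$ of the terminals have weight at most $|U|-1$.

Now create the twins, dividing each path at the old terminal equally between $s$ and $s'$. This gives $z^\circ$, which satisfies (1) and (2) and has total weight $|T|-1$. The bound $|U|-1$ is inherited by every nonempty set $U\subsetneq T$ other than $T-s$ and $T-s'$. These two sets span weight exactly $|X|-1$. Hence $z^\circ\in\mathcal T$.

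Before the perturbation its cost is at most $\mathrm{opt}_\rho$, and the perturbation adds at most $\gamma$. The algorithm needs only $G^\circ$, so the splitting off need not be carried out. ◀
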